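\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\LARGE\bf Sharp Closed-Loop Convergence Orders for Chance-Constrained Path Integral Control of Hypoelliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The safety of a sampling-based controller is measured by how often the plant fails while that controller runs it. This paper determines the closed-loop convergence order of chance-constrained path integral control. The controller draws $K$ numerical rollouts from the measured state every $h$ time units and holds its output in between. It uses a slightly softened failure indicator and an energy cutoff. We assume bounded smooth dynamics satisfying the matching condition and a uniform H\"ormander condition, bounded Lipschitz costs with a constant exit penalty, and a safe set defined by finitely many regular $C^{1,1}$ constraints. Characteristic boundary points are allowed. If the propagator has strong order $\alpha$ and is stable under restarts, then the true failure probability and the true cost are within $O(h^{-\xi}(h^{\min(\alpha,1)}+1/(Kh)))$ of their optimal values, for every $\xi>0$. Conversely, for smooth running costs, no sample-and-hold controller achieves error $o(h)$ in both quantities unless the optimal control has zero quadratic variation before exit. The term $1/(Kh)$ is necessary for this controller, and the order $1/2$ for Euler--Maruyama cannot be improved uniformly in the risk threshold.
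\end{abstract}

\section{INTRODUCTION}

An accurate risk estimate does not by itself make a controller safe. Path integral control~\cite{kappen,theodorou} expresses an optimal feedback as a weighted average over uncontrolled trajectories, and its chance-constrained version~\cite{patil22,patil25} meets a prescribed failure probability in continuous time. The implemented controller is a different object. It averages finitely many discretized rollouts, restarts them at every measurement, and holds its output over a period $h$. Its errors then change the states from which later rollouts start.

Modali and Tanaka~\cite{mt} brought the higher-order exit-time methods of~\cite{hr} into this setting. Assuming uniform ellipticity and a terminal tube estimate, they bound the error made in \emph{estimating} the failure probability of the ideal feedback. Their experiments concern the implemented controller on a hypoelliptic unicycle. For a $10\%$ risk budget, they observe $13.4\%$ failures with Euler--Maruyama (EM) rollouts and $10.5\%$ with an order-one method. This raises two questions. At what rate do the realized risk and cost converge? How much of the propagator's order survives in closed loop? The effect of sampling on chance-constrained path integral control is also listed as future work in~\cite{patilthesis}.

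The closest results that we know do not answer these questions. Finite-sample analyses of path integral control~\cite{yoon22,yoonkim,lei} do not treat continuously monitored exit events. The orders $1/6$ and $1/4$ for piecewise constant policies~\cite{krylov,jpr} cover more general dynamics, but need Lipschitz data on the whole space. In our problem, the error caused by holding the control is an $L^2$ time-regularity modulus of the kind introduced by Zhang~\cite{zhang}. For a discontinuous terminal payoff, this squared modulus can be of order $\sqrt h$~\cite{gt}. For exit problems, Bouchard and Menozzi~\cite{bm} estimate it for regular boundary data and a non-characteristic boundary, meaning that the noise always has a component normal to the boundary. The exit-time estimates of~\cite{bgg,crz} also need a non-characteristic boundary. A chance constraint makes the data discontinuous, and a unicycle is at a characteristic point whenever it touches a wall tangentially.

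This paper makes three contributions, under the conditions of Section~\ref{sec:problem}.
\begin{enumerate}
\item We prove that the squared modulus is $O(h^{1-\xi})$ for exit functionals of uniformly H\"ormander diffusions with $C^{1,1}$ constraints (Theorem~\ref{thm:reg}). The key estimate concerns two independent continuations of a path that has just left the safe set.
\item We bound the realized risk and cost errors by $C_\xi h^{-\xi}(h^{\min(\alpha,1)}+1/(Kh))$ for restart-stable propagators of strong order $\alpha$ (Theorem~\ref{thm:main}). The bound includes the estimation of the multiplier. The controller differs from that of~\cite{mt} in three respects: the indicator is softened over a layer of width $O(h^\alpha)$, the control energy is capped, and the multiplier is computed in closed form.
\item We give lower bounds for the three terms (Section~\ref{sec:lower}). In particular, if the running cost is smooth and the optimal control has nonzero quadratic variation before exit, no sample-and-hold controller has order above one in risk and cost together.
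\end{enumerate}

Section~\ref{sec:problem} states the problem and the controller. Section~\ref{sec:reg} proves the regularity theorem, and Section~\ref{sec:loop} the closed-loop bound. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:models} applies the results to the models of~\cite{mt}.

\subsection{Notation}
The control period is $h=T/n$, with $t_k=kh$, $I_k=[t_k,t_{k+1})$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Constants $c,C$ may depend on the problem data, but not on $h$ or $K$. We write $A\lesssim B$ if, for every $\xi>0$, $A\le C_\xi h^{-\xi}B$ for all small $h$. Thus $\lesssim$ absorbs powers of $\log n$. A quantity, or the probability of an event, is \emph{negligible} if it is $O(h^p)$ for every $p$. If polynomially many (in $n$) random variables have uniformly bounded moments of every order, then every moment of their maximum is $\lesssim1$.

\section{PROBLEM FORMULATION}
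\label{sec:problem}

Under $\PP$, let $W$ be an $m$-dimensional Wiener process with filtration $\F_t$, and write $\E_t=\E[\,\cdot\,|\F_t]$. The state $X_t\in\R^d$ solves
\begin{equation}
dX_t=f(X_t)\,dt+B(X_t)\,dW_t,\qquad X_0=x_0\in D.
\end{equation}
The controller also has a random seed, independent of $W$. A control $u$ is admissible if it is progressive for $\F_t$ enlarged by the seed and the stochastic exponential of $\int u\cdot dW$ is a martingale. This exponential defines a measure $\PP^u$, under which
\[
dX_t=f(X_t)\,dt+B(X_t)(u_t\,dt+dW^u_t)
\]
with $W^u$ a Wiener process. This is the matching condition of path integral control, with the input and the costs rescaled so that the control weight and the temperature equal one. A \emph{sample-and-hold} controller is an admissible control that is constant on each $I_k$.

\subsection{Standing regularity conditions}
Let $L_j=b_j\cdot\nabla$, where $b_1,\dots,b_m$ are the columns of $B$. Write the generator as $\mathcal A=L_0+\frac12\sum_jL_j^2$ and the semigroup as $P_s$. A \emph{bracket} is one of $L_1,\dots,L_m$ or an iterated Lie bracket of $L_0,\dots,L_m$; the field $L_0$ itself is excluded. Its weight is the number of its letters, with $L_0$ counted twice.
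\begin{enumerate}
\item The coefficients $f,B$ are smooth and bounded, with bounded derivatives of all orders.
\item (Uniform H\"ormander condition.) There are finitely many brackets $V_l$ with $\sum_l\langle V_l(x),y\rangle^2\ge c|y|^2$ for all $x,y$.
\item The safe set is $D=\{g<0\}$, where $g=\max_ig_i$ is a finite maximum. Each $\nabla g_i$ is bounded and Lipschitz, and $|\nabla g_i|\ge c_0>0$ on $\{|g_i|\le c_0\}$.
\item The exit penalty $\phi_1$ is constant. The terminal cost $\phi_2$ and the running cost $q$ are bounded and Lipschitz on $\R^d$.
\end{enumerate}
These conditions are in force throughout.

\subsection{Safe stochastic optimal control}
Let $\tau_D=\inf\{t:X_t\notin D\}$, $\tau=\tau_D\wedge T$ and $\Phi_t=\one\{\tau_D\le t\}$. For a multiplier $\eta\ge0$, the path cost is
\begin{align}
\mathcal L_\eta={}&(\phi_1+\eta)\Phi_T+\phi_2(X_T)(1-\Phi_T)\nonumber\\
&+\int_0^Tq(X_t)(1-\Phi_t)\,dt.\label{eq:cost}
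\end{align}
Given $\Delta\in(0,1)$, the problem is to minimize $J(u)$ subject to $p(u)\le\Delta$, where
\[
J(u)=\E^u\Big[\mathcal L_0+\tfrac12\int_0^\tau|u_t|^2dt\Big],\qquad p(u)=\E^u\Phi_T.
\]

Put $R_\eta=e^{-\mathcal L_\eta}$ and $d\Q_\eta=R_\eta\,d\PP/\E R_\eta$. By martingale representation, $\Q_\eta=\PP^{u^*_\eta}$ for a control $u^*_\eta$ that vanishes after $\tau$. Let $J_\eta$ and $p_\eta$ be its cost and risk. Girsanov's theorem gives the classical entropy identity~\cite{follmer}
\begin{align}
\mathcal G_\eta(u)&:=J(u)-J_\eta+\eta\,(p(u)-p_\eta)\nonumber\\
&=\tfrac12\E^u\!\int_0^\tau|u-u^*_\eta|^2dt\nonumber\\
&=\mathrm{KL}(\PP^{u\one_{[0,\tau)}}\|\Q_\eta)\le\mathrm{KL}(\PP^u\|\Q_\eta).\label{eq:gap}
\end{align}
With $A_1=\E[R_0\Phi_T]$ and $A_0=\E[R_0(1-\Phi_T)]$,
\begin{equation}\label{eq:closed}
\begin{aligned}
p_\eta&=A_1e^{-\eta}/(A_0+A_1e^{-\eta}),\\
J_\eta&=-\log(A_0+A_1e^{-\eta})-\eta p_\eta.
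\end{aligned}
\end{equation}
If $A_0>0$, the multiplier
\begin{equation}\label{eq:eta}
\eta^*=\log^+\frac{(1-\Delta)A_1}{\Delta A_0}
\end{equation}
satisfies $p_{\eta^*}\le\Delta$ and $\eta^*(p_{\eta^*}-\Delta)=0$. Since $\mathcal G_{\eta^*}\ge0$, the control $u^*_{\eta^*}$ solves the constrained problem. We write $J^*=J_{\eta^*}$ and $p^*=p_{\eta^*}$.

\subsection{Numerical approximation}
Fix $\alpha>0$ and a deterministic monitoring grid $\mathcal T\supset\{t_0,\dots,t_n\}$ of mesh at most $h^{2\alpha}$. Let $\lfloor t\rfloor$ be the last point of $\mathcal T$ in $[0,t]$. A propagator defines paths $X^{(k)}$ on $\mathcal T$. The path $X^{(k)}$ equals $X$ up to $t_k$, and afterwards is computed from $X_{t_k}$ and the later noise.

Let $\chi(y)=\frac12\int_{-1}^1\one\{y\ge x\}\,dx$, and set
\begin{align}
\chi^{(k)}_t&=\chi\Big(h^{-\alpha}\max_{s\in\mathcal T\cap(t_k,t]}g(X^{(k)}_s)\Big),\nonumber\\
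\Phi^{(k)}_t&=\max\{\Phi_{t\wedge t_k},\chi^{(k)}_t\},\label{eq:soft}
\end{align}
with $\max\emptyset=-\infty$. For $k<n$, define $R^{(k)}_\eta$ as $R_\eta$, with $(\Phi_t,X_t)$ replaced by $(\Phi_t^{(k)},X^{(k)}_{\lfloor t\rfloor})$ in~\eqref{eq:cost}.

At time $t_k$, the controller uses its seed to draw $K$ independent samples $(R^{k,i},\Delta W^{k,i})$ from the law of $(R_\eta^{(k)},\Delta W_k)$ under $\PP$ given $\F_{t_k}$. It computes
\begin{equation}\label{eq:rule}
u_k=\one\{t_k<\tau\}\,\frac{\sum_iR^{k,i}\,\Delta W^{k,i}}{h\sum_iR^{k,i}}.
\end{equation}
The cost incurred before $t_k$ cancels in this ratio, so only the current state is needed. Algorithm~\ref{alg} states the complete controller $\hat u$.

\begin{algorithm}[t]
\caption{Sampled chance-constrained path integral control}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $K$ pilot rollouts from $x_0$. Let $\hat A_1,\hat A_0$ be the sample means of $R^{(0)}_0\Phi_T^{(0)}$ and $R^{(0)}_0(1-\Phi_T^{(0)})$.
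\STATE Obtain $\hat\eta$ from~\eqref{eq:eta} with $\hat A_1,\hat A_0$, truncated at $\bar\eta$.
\FOR{$k=0,\dots,n-1$}
\STATE Measure $X_{t_k}$ and compute $u_k$ by~\eqref{eq:rule} with $\eta=\hat\eta$.
\STATE On $I_k$, apply $\hat u=u_k$ if $h\sum_{j\le k}|u_j|^2\le\log^2n$, and $\hat u=0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}
\begin{assumption}[Feasibility]\label{as:feas}
$\PP(\tau_D>T)>0$, and $\bar\eta$ is a fixed number with $\bar\eta>\eta^*$.
\end{assumption}

\begin{assumption}[Restart-stable strong order]\label{as:prop}
For all $p\ge2$ and $0\le j\le k<n$,
\begin{align*}
\big\|\max_{t\in\mathcal T}|X^{(k)}_t-X_t|\big\|_{L^p}&\le C_ph^\alpha,\\
\big\|\max_{t\in\mathcal T,\,t>t_k}|X^{(j)}_t-X^{(k)}_t|\big\|_{L^p}&\le C_ph^\alpha\sqrt{t_k-t_j}.
\end{align*}
\end{assumption}

Assumption~\ref{as:prop} holds for the strong It\^o--Taylor schemes~\cite{kp} of order $\alpha\in\{\frac12,1,\frac32\}$ with step $h$, evaluated on $\mathcal T$ by partial steps. Indeed, their local errors are $O(h^{\alpha+1/2})$ in $L^p$ and $O(h^{\alpha+1})$ in conditional mean. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities therefore bound the error accumulated on $[t_j,t_k]$ by $C_ph^\alpha\sqrt{t_k-t_j}$. After $t_k$, both paths follow the same scheme, which is Lipschitz in $L^p$ with respect to its initial value. The same argument covers EM run directly on $\mathcal T$, for any $\alpha$.

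\section{REGULARITY OF EXIT FUNCTIONALS}
\label{sec:reg}

This section shows that holding the optimal control over one period causes little error. We use two known consequences of conditions 1 and 2.

First, the Malliavin--Sobolev norms of $X_t$ are bounded on $[0,T]$, and the least eigenvalue $\lambda_t$ of its Malliavin matrix satisfies
\begin{equation}\label{eq:KS1}
\|\lambda_t^{-1}\|_{L^p}\le C_pt^{-N_0},
\end{equation}
with $N_0$ independent of $p$~\cite{ks}.

Second, let $V$ be a product of brackets of total weight $w$. For bounded measurable $G$, $p>1$ and $0<s\le T$,
\begin{equation}\label{eq:KS2}
|VP_sG|\le C_ps^{-w/2}(P_s|G|^p)^{1/p}.
\end{equation}
This is the Kusuoka--Stroock integration by parts formula~\cite{kusuoka,cmn}, followed by H\"older's inequality. If $|G|\le C$, taking $p$ close to one gives
\begin{equation}\label{eq:KS3}
|VP_sG|\lesssim s^{-w/2}(P_s|G|+h).
\end{equation}

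\subsection{Boundary-layer estimates}
Let $M^i_r=\max_{t\le r}g_i(X_t)$. The first bound below is a nonlinear analogue of anti-concentration for Gaussian maxima~\cite{cck}.

\begin{lemma}\label{lem:layer}
Uniformly in $r\in[0,T]$ and $\delta\ge h$,
\[
\PP(|M^i_r|\le\delta)\lesssim\delta,\qquad\PP(r<\tau_D\le r+\delta)\lesssim\delta.
\]
\end{lemma}

\begin{proof}
We may assume $4\delta<\min(c_0,|g(x_0)|/2)$. Fix $\xi\in(0,1)$ and put $r_0=h^\xi$. Off a negligible event, $g(X_t)\le g(x_0)/2$ on $[0,2r_0]$.

For the first bound we may thus take $r\ge r_0$. Choose a grid $(r_l)$ in $[r_0,r]$ with mesh at most $h^3$ and $O(h^{-3})$ points. Let $\tilde g$ be a mollification of $g_i$ with $|\tilde g-g_i|\le h$ and $|\nabla\tilde g-\nabla g_i|\le c_0/2$. Put $F_l=\tilde g(X_{r_l})$ and $F=\max_lF_l$. Off a negligible event, $|M_r^i|\le\delta$ implies $|F|\le3\delta$.

Let $\mathsf D$ be the Malliavin derivative and $\mathsf L=-\mathsf D^*\mathsf D$ the Ornstein--Uhlenbeck operator~\cite{nualart}. The first two derivatives of $\tilde g$ are bounded independently of $h$, so $\E\max_l|\mathsf LF_l|\lesssim1$. The soft maximum $F^\beta=\beta^{-1}\log\sum_le^{\beta F_l}$ is a convex function of $(F_l)$ whose gradient is a probability vector. The chain rule gives $\mathsf LF^\beta\ge-\max_l|\mathsf LF_l|$.

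Take a smooth nondecreasing $\varphi:\R\to[0,1]$ with bounded derivative and $\varphi'\ge1/(8\delta)$ on $[-3\delta,3\delta]$. Then
\[
\E[\varphi'(F^\beta)|\mathsf DF^\beta|^2]=-\E[\varphi(F^\beta)\mathsf LF^\beta]\le\E\max_l|\mathsf LF_l|.
\]
Almost surely $\mathsf DF_l=\mathsf DF_{l'}$ on $\{F_l=F_{l'}\}$. Hence $\mathsf DF^\beta\to\mathsf DF_{l^*}$ as $\beta\to\infty$, where $l^*$ is any maximizing index. Fatou's lemma yields
\[
\E\big[\one\{|F|\le3\delta\}|\mathsf DF_{l^*}|^2\big]\lesssim\delta.
\]
On this event, $|\mathsf DF_{l^*}|^2\ge\frac14c_0^2\min_l\lambda_{r_l}$. By~\eqref{eq:KS1}, the minimum exceeds $h^{(N_0+1)\xi}$ off a negligible event. As $\xi$ is arbitrary, the first bound follows.

For the second, the case $\delta>r_0$ is trivial, and the probability is negligible if $r,\delta\le r_0$. Otherwise let $G(x)$ be the probability of staying in $D$ for time $r-r_0$ from $x$. Up to a negligible error,
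\[
\PP(r<\tau_D\le r+\delta)=P_{r_0}G(x_0)-P_{r_0+\delta}G(x_0).
\]
By condition 2, $L_0$ is a combination of brackets with bounded coefficients. Thus~\eqref{eq:KS2} gives $|\mathcal AP_sG|\le Cs^{-N_1}$ for a fixed $N_1$, and the difference is at most $C\delta h^{-N_1\xi}$.
\end{proof}

\subsection{Brief excursions from the safe set}
Let $S_{t,r}$ be the indicator that $X$ stays in $D$ on $[t,r]$, with $S_{t,r}=1$ if $t>r$. Define
\[
\nu_{s,r}=\one\{\tau_D\le r\}\,\E[S_{\tau_D+s,r}\,|\,\F_{\tau_D+s}].
\]
This is the conditional probability that a failed path is back in $D$ after time $s$ and stays there until $r$. For Brownian motion on a half-line, $\E\nu_{s,T}$ is of order $\sqrt s$. The second moment, which corresponds to two independent continuations, is much smaller.

\begin{lemma}\label{lem:two}
Uniformly in $r\le T$ and $s\in[h,2T]$, $\E\nu_{s,r}^2\lesssim s$.
\end{lemma}

The proof balances two effects. Weak normal noise at the exit point makes a brief excursion shallow, and hence rare. Strong normal noise makes it hard to stay in $D$ afterwards.

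\begin{proof}
Fix $\xi>0$, put $\varepsilon=h^\xi$, and work on $\{\tau_D\le r\}$. Let $i$ be the first index with $g_i(X_{\tau_D})=0$, and set $U_t=g_i(X_{\tau_D+t})$. By It\^o's formula and mollification, $U$ is an It\^o process with bounded drift and diffusion coefficient $\sigma_t=(B^\top\nabla g_i)(X_{\tau_D+t})$. Given $\F_{\tau_D}$, the $L^p$ norm of $\sup_{t'\le t}|\sigma_{t'}-\sigma_0|$ is at most $C_p\sqrt t$ for $t\le2T$.

Put $a=\max(|\sigma_0|,\sqrt s)$ and $\rho=r-\tau_D$. By BDG, off a negligible event,
\begin{equation}\label{eq:depth}
\sup_{t\le s}|U_t|\le\varepsilon^{-1}a\sqrt s.
\end{equation}
If also $S_{\tau_D+s,r}=1$, then $0\le M^i_r\le\varepsilon^{-1}a\sqrt s$. Lemma~\ref{lem:layer}, summed over $i$, gives
\begin{equation}\label{eq:shallow}
\E[\nu_{s,r}\one\{a\le y\}]\lesssim\varepsilon^{-1}y\sqrt s,\qquad y\ge\sqrt s.
\end{equation}

We claim that, off a negligible event,
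\begin{equation}\label{eq:return}
\nu_{s,r}\le C\varepsilon^{-2}\sqrt s/\min(a,\sqrt\rho).
\end{equation}
Let $\theta=\varepsilon^2\min(a^2,\rho)$. The claim is trivial where $\theta\le2s$, so restrict to $\theta>2s$. There $a=|\sigma_0|$. Let $\varsigma$ be the first time at which $|\sigma_t-\sigma_0|=a/2$. The event $\{\varsigma<\theta\}$ has conditional probability at most $C_p\varepsilon^p$ for all $p$, so it is negligible. Let $\tilde U$ be $U$ with its diffusion coefficient frozen after $\varsigma$. The process $N_t=-\tilde U_{\theta t}/(a\sqrt\theta)$ has drift bounded by a constant $C_1$ and diffusion coefficient of norm in $[\frac12,\frac32]$.

Started from $y>0$, such a process stays positive for time $\frac12$ with probability at most $Cy$. Indeed, $1-e^{-(8C_1+1)N_t}$ has drift at most $-c$ while $N_t\in[0,1]$. Stop at the earlier of time $\frac12$ and the exit from $(0,1)$. Optional stopping bounds both the expected stopping time and the probability of stopping at $1$ by $Cy$.

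Now $S_{\tau_D+s,r}=1$ forces $U<0$ on $[s,\theta]$. Therefore
\[
\nu_{s,r}\le\frac{C|\tilde U_s|}{a\sqrt\theta}+\PP(\varsigma<\theta\,|\,\F_{\tau_D+s}).
\]
Off a negligible event, $\tilde U_s=U_s$ and the last term is at most $h$. With~\eqref{eq:depth}, this proves~\eqref{eq:return}.

Distinguishing $a\le\sqrt\rho$ from $a>\sqrt\rho$, we obtain
\[
\nu_{s,r}^2\le C\varepsilon^{-2}\nu_{s,r}\frac{\sqrt s}{a}+C\varepsilon^{-4}\min\Big(1,\frac s\rho\Big)
\]
off a negligible event. Sum the first term over dyadic ranges of $a\in[\sqrt s,C]$ using~\eqref{eq:shallow}. Sum the second over $\rho\le s$ and dyadic ranges of $\rho\in[s,T]$ using Lemma~\ref{lem:layer}. There are $O(\log n)$ ranges, and each contributes $\lesssim\varepsilon^{-4}s$. Since $\xi$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Time regularity of the optimal control}

\begin{theorem}[Time regularity]\label{thm:reg}
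Let $F$ be bounded and Lipschitz, and let $F_r(x)$ be bounded and jointly measurable. Define $z$ by
\begin{align*}
\zeta&:=F(X_T)S_{0,T}+\int_0^TF_r(X_r)S_{0,r}\,dr\\
&=\E\zeta+\int_0^Tz_t\cdot dW_t.
\end{align*}
There are $\F_{t_k}$-measurable vectors $y_k$ such that
\[
\sum_k\E\Big[\int_{I_k}|z_t-y_k|^2dt+\Big(\E_{t_k}\!\int_{I_k}|z_t|^2dt\Big)^2\Big]\lesssim h.
\]
The constants depend on $F$ and $F_r$ only through their bounds and the Lipschitz constant of $F$.
\end{theorem}

\begin{proof}
The idea is to decompose $\zeta$ according to the last visit to $D^c$. For $t\le T$ put
\[
\zeta(t)=F(X_T)S_{t,T}+\int_t^TF_r(X_r)S_{t,r}\,dr,
\]
and put $\zeta(t)=F(X_T)$ for $t>T$. Fix $t=t_k$. On $\{\tau_D\le t\}$, $z$ vanishes on $I_k$ and we take $y_k=0$. We work on $\{\tau_D>t\}$, where $\zeta-\zeta(t)$ is $\F_t$-measurable. With $s_j=2^jh$, write
\[
\zeta(t)=F(X_t)+H_\infty+\sum_{j\ge0}H_j,
\]
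where
\begin{align*}
H_\infty&=F(X_T)-F(X_t),\qquad H_0=\zeta(t)-\zeta(t+2h),\\
H_j&=\zeta(t+s_j)-\zeta(t+2s_j),\qquad j\ge1.
\end{align*}
Here $H_j=0$ if $t+s_j>T$. There are $O(\log n)$ terms, so it suffices to prove the bound for the integrand $z^j$ of each $H_j$, uniformly in $j$.

Put $m_{k,j}=\one\{\tau_D>t_k\}\E_{t_{k+1}}|H_j|$. For finite $j$ and $t\le t'\le t+2s_j$,
\begin{align*}
0&\le S_{t+2s_j,r}-S_{t',r}\\
&\le\one\{\tau_D\le r\wedge(t+2s_j)\}\,S_{\tau_D+2s_j,r}.
\end{align*}
Since $t_{k+1}\le\tau_D+2s_j$, we may condition first on $\F_{\tau_D+2s_j}$. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Jensen's inequality gives
\begin{align*}
\E m_{k,j}^2\le{}&Cs_j^2\\
&+C\!\int\E\big[\one\{0<\tau_D-t_k\le2s_j\}\nu_{2s_j,r}^2\big]\mu(dr).
\end{align*}
The indicator is nonzero for at most $2s_j/h$ values of $k$. By Lemma~\ref{lem:two},
\begin{equation}\label{eq:msum}
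\sum_k\E m_{k,j}^2\lesssim s_j^2/h.
\end{equation}

For $j\ge1$, $H_j$ depends only on the path after $t+s_j$. Let $G(x)=\E[H_j|X_{t+s_j}=x]$. For $t'\in[0,h]$, the $i$th component of $z^j_{t+t'}$ is $L_iP_{s_j-t'}G(X_{t+t'})$. By It\^o's formula, it has diffusion coefficients $L_lL_iP_{s_j-t'}G$ and drift $[\mathcal A,L_i]P_{s_j-t'}G$. The commutator
\[
[\mathcal A,L_i]=[L_0,L_i]+\tfrac12\textstyle\sum_l(L_l^2L_i-L_iL_l^2)
\]
is a sum of products of weight three. Moreover, $s_j-t'\ge s_j/2\ge h$ and $P_{s_j-t'}|G|(X_{t+t'})\le\E_{t+t'}m_{k,j}$. Hence~\eqref{eq:KS3} gives, with $y_k^j=z^j_{t_k}$,
\begin{equation}\label{eq:block}
\begin{aligned}
\E_{t_k}\!\int_{I_k}|z^j|^2&\lesssim\frac h{s_j}\,(\E_{t_k}m_{k,j}^2+h^2),\\
\E_{t_k}\!\int_{I_k}|z^j-y_k^j|^2&\lesssim\frac{h^2}{s_j^2}\,(\E_{t_k}m_{k,j}^2+h^2).
\end{aligned}
\end{equation}
For $j=0$, both bounds hold with $y^0_k=0$ by the It\^o isometry. Since $m_{k,j}\le C$, the square of the first expression also satisfies the second bound. Summing over $k$ with~\eqref{eq:msum} gives $\lesssim h$.

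Finally, \eqref{eq:block} holds for $H_\infty$ with $s_j$ replaced by $T-t_k$. Take $G=F-F(X_{t_k})$, or use the isometry if $k=n-1$. Here $\E_{t_k}m_{k,\infty}^2\le C(T-t_k)$, so the total is $\lesssim\sum_kh^2/(T-t_k)\lesssim h$.
\end{proof}

Fix $\eta\in[0,\bar\eta]$ and drop it from $R$, $R^{(k)}$, $\Q$ and $u^*$. All estimates are uniform in such $\eta$, and $d\Q/d\PP$ is bounded above and below. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Q\otimes dt)$. Let $W^*=W-\int u^*dt$, and define the risk sensitivity $Z$ by
\[
\Phi_T=p_\eta+\int_0^TZ_t\cdot dW^*_t.
\]
Let $\bar u,\bar Z$ be the orthogonal projections of $u^*,Z$ onto processes that are constant and $\F_{t_k}$-measurable on each $I_k$. Put
\[
\omega_h=\|u^*-\bar u\|^2+\|Z-\bar Z\|^2.
\]

\begin{corollary}\label{cor:mod}
$\omega_h\lesssim h$.
\end{corollary}

\begin{proof}
Let $Y_t$ and $Y'_t$ be $\E_tR$ and $\E_t[R\Phi_T]$, each multiplied by $\exp\int_0^{t\wedge\tau}q(X_r)\,dr$. Both are bounded, and $Y\ge c$. By the Markov property, $Y_t=\psi(t,X_t)$ before $\tau$ for a bounded function $\psi$. With $\kappa=e^{-\phi_1-\eta}$,
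\begin{align*}
dY_t&=q(X_t)\psi(t,X_t)S_{0,t}\,dt+z_t\cdot dW_t,\\
Y_T&=\kappa+(e^{-\phi_2(X_T)}-\kappa)S_{0,T}.
\end{align*}
Thus Theorem~\ref{thm:reg} applies to $z$. It applies in the same way to the integrand $z'$ of $Y'$, since $Y'_T=\kappa-\kappa S_{0,T}$.

We have $u^*=z/Y$ and $Z=z'/Y-Y'z/Y^2$. Each term has the form $\Gamma z$ or $\Gamma z'$, with $\Gamma$ a bounded Lipschitz function of $(Y,Y')$. Let $v_k=\E_{t_k}\int_{I_k}(|z|^2+|z'|^2)$. Then $\E_{t_k}|\Gamma_t-\Gamma_{t_k}|^2\le C(h^2+v_k)$ on $I_k$. The best choice of $y_k$ is $h^{-1}\E_{t_k}\int_{I_k}z$, which satisfies $h|y_k|^2\le v_k$. Therefore
\begin{align*}
\E\int_{I_k}|\Gamma z-\Gamma_{t_k}y_k|^2\le{}&C\,\E\int_{I_k}|z-y_k|^2\\
&+C\,\E[v_k(h^2+v_k)].
\end{align*}
Sum over $k$ and apply Theorem~\ref{thm:reg}.
\end{proof}

\section{DISCRETIZATION ERROR IN CLOSED LOOP}
\label{sec:loop}

Two losses must be avoided. Pinsker's inequality would control the risk only by the square root of the entropy error. Also, \eqref{eq:rule} divides by $h$, so estimating the propagator error separately in each period would lose a power of $h$.

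\subsection{Transfer from rollout weights to risk and cost}
The \emph{2-variation} of a finite sequence $(x_k)$ is the maximum of $(\sum_l|x_{k_{l+1}}-x_{k_l}|^2)^{1/2}$ over increasing subsequences. Set $R^{(n)}=R$, and let $\Upsilon$ be the 2-variation of $(R^{(0)},\dots,R^{(n)})$.

\begin{theorem}[Closed-loop transfer]\label{thm:transfer}
Fix $\eta\in[0,\bar\eta]$. Let $R^{(0)},\dots,R^{(n-1)}$ be any $\F_T$-measurable weights with values in a fixed compact subset of $(0,\infty)$. Let $\hat u$ be the control~\eqref{eq:rule} with the energy cutoff of Algorithm~\ref{alg}. Then
\begin{align*}
&|p(\hat u)-p_\eta|+|J(\hat u)-J_\eta|\\
&\qquad\lesssim\mathcal E:=\omega_h+\E[\Upsilon+\Upsilon^2]+\frac1{Kh}+h.
\end{align*}
\end{theorem}

\begin{proof}
For every stopping time $\varsigma\le T$,
\begin{equation}\label{eq:bmo}
\E^\Q\Big[\int_\varsigma^T(|u^*|^2+|Z|^2)\,dt\,\Big|\,\F_\varsigma\Big]\le C,
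\end{equation}
because $\log R$ and $\Phi_T$ are bounded. This remains true when the seed is added to the filtration. By the energy inequality~\cite{kazamaki}, $\int|u^*|^2$, $h\sum_k|\bar u_k|^2$ and $h\sum_k|\bar Z_k|^2$ have exponential tails, uniformly in $h$. Also $\Upsilon\le C\sqrt n$. Splitting on $\{\Xi\le h^{-\xi}\}$ therefore shows that
\begin{equation}\label{eq:holder}
\E[\Upsilon\Xi]\lesssim\mathcal E
\end{equation}
whenever $\Xi\ge0$ has bounded moments of all orders.

Let $u$ be the control~\eqref{eq:rule} without the cutoff. Compare it with
\[
\tilde u_k=\vartheta_k\frac{\E_{t_k}[R^{(k)}\Delta W_k]}{h},\qquad
\bar u_k=\frac{\E_{t_k}[R\,\Delta W_k]}{h\,\E_{t_k}R},
\]
where $\vartheta_k=\one\{t_k<\tau\}/\E_{t_k}R^{(k)}$ is bounded. The first three steps prove
\begin{equation}\label{eq:goal}
\|u-u^*\|^2+|\langle u-u^*,Z\rangle|\lesssim\mathcal E.
\end{equation}

\emph{Step 1: holding.} By orthogonality, $\langle\bar u-u^*,Z\rangle=\langle\bar u-u^*,Z-\bar Z\rangle$. Its absolute value and $\|\bar u-u^*\|^2$ are both at most $\omega_h$.

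\emph{Step 2: sampling.} Condition on $W$, and let $t_k<\tau$. Then $\sqrt h(u_k-\tilde u_k)=\bar N/\bar R$, where $\bar R$ is the sample mean of the $R^{k,i}$, and $\bar N$ is that of the centered vectors $R^{k,i}(\Delta W^{k,i}-h\tilde u_k)/\sqrt h$. Both sample means have variance at most $C/K$, and $\bar R\ge c$. So the ratio has second moment at most $C/K$. Its mean equals that of $\bar N(1/\bar R-1/\E_{t_k}R^{(k)})$, which is $O(1/K)$. Hence
\begin{equation}\label{eq:sampling}
\|u-\tilde u\|^2\le Cn/K,\qquad|\langle u-\tilde u,Z\rangle|\le C\sqrt n/K.
\end{equation}

\emph{Step 3: propagation.} With $G_k=R^{(k)}-R$ and $e_k=\E_{t_k}[G_k\Delta W_k]/h$,
\[
\tilde u_k-\bar u_k=\vartheta_ke_k-\vartheta_k\bar u_k\,\E_{t_k}G_k.
\]
These are step processes, so $Z$ may be replaced by $\bar Z$ in inner products. Since $|G_k|\le\min(C,\Upsilon)$, the second term contributes at most
\[
C\,\E\Big[\Upsilon\,h\sum_k(|\bar u_k|^2+|\bar Z_k|^2)\Big]\lesssim\mathcal E
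\]
to the left side of~\eqref{eq:goal}.

For the first term we use dyadic chaining, as in the Rademacher--Menshov inequality. Let $k_l$ be the least index $\ge k$ such that $2^l$ divides $n-k_l$. Then
\[
G_k=\sum_l\big(R^{(k_l)}-R^{(k_{l+1})}\big),
\]
with $O(\log n)$ levels $l$. At level $l$, either $k_l=k_{l+1}$ or $[k_l,k_{l+1}]$ belongs to a fixed family of non-overlapping blocks of length $2^l$. For a block $b$, let $d_b$ be the corresponding increment of the weights and $\mathcal K_b$ the set of $k$ that use it. At each level, the sets $\mathcal K_b$ are disjoint and $\sum_bd_b^2\le\Upsilon^2$.

Bessel's inequality gives $\sum_k\E|\E_{t_k}[d_b\Delta W_k]|^2/h\le\E d_b^2$. Summing over blocks and levels yields $\|\vartheta e\|^2\le C\log^2n\,\E\Upsilon^2$.

Next put $w_k=\vartheta_k\bar Z_k\,\E_{t_k}R/\E R$ and $N_b=\sum_{k\in\mathcal K_b}w_k\cdot\Delta W_k$. Then
\begin{align*}
|\langle\vartheta e,\bar Z\rangle|&=\Big|\E\sum_kG_k\,w_k\cdot\Delta W_k\Big|\\
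&\le\sum_l\E\Big[\Upsilon\Big(\sum_{b\text{ at level }l}N_b^2\Big)^{1/2}\Big].
\end{align*}
At each level, $(N_b)_b$ is the terminal value of a vector martingale with total quadratic variation at most $Ch\sum_k|\bar Z_k|^2$. By the Hilbert-space BDG inequality, its norm has bounded moments. Now~\eqref{eq:holder} completes the proof of~\eqref{eq:goal}.

\emph{Step 4: risk.} Let $\Lambda=d\PP^u/d\Q$, so that
\[
\log\Lambda=\int_0^T(u-u^*)\cdot dW^*-\tfrac12\int_0^T|u-u^*|^2dt.
\]
Put $\ell(x)=x-1-\log x\ge0$. Then $\E^\Q\ell(\Lambda)=\frac12\|u-u^*\|^2$. Insert $\Lambda-1=\log\Lambda+\ell(\Lambda)$ in $p(u)-p_\eta=\E^\Q[(\Lambda-1)\Phi_T]$. Since $0\le\Phi_T\le1$,
\begin{equation}\label{eq:lin}
\big|p(u)-p_\eta-\langle u-u^*,Z\rangle\big|\le\tfrac12\|u-u^*\|^2.
\end{equation}
Thus $|p(u)-p_\eta|\lesssim\mathcal E$.

Write $\hat u=u\one_{[0,\varsigma)}$, where $\varsigma\le T$ is the cutoff time. On $\{\varsigma<T\}$, either $\int|u^*|^2$ or $\int|u-u^*|^2$ exceeds $\frac14\log^2n$. Up to a negligible term,
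\begin{equation}\label{eq:cap}
\Q(\varsigma<T)\le4\|u-u^*\|^2/\log^2n.
\end{equation}
The measures $\PP^u$ and $\PP^{\hat u}$ agree up to $\varsigma$, and $x\le2+2\ell(x)$. Hence
\begin{align*}
|p(\hat u)-p(u)|&\le\PP^u(\varsigma<T)\\
&\le2\Q(\varsigma<T)+\|u-u^*\|^2\lesssim\mathcal E.
\end{align*}

\emph{Step 5: cost.} By~\eqref{eq:bmo} and~\eqref{eq:cap},
\[
\|\hat u-u^*\|^2\le\|u-u^*\|^2+C\Q(\varsigma<T)\lesssim\mathcal E.
\]
Let $\hat\Lambda=d\PP^{\hat u}/d\Q$. We have $\log\hat\Lambda\le\int\hat u\cdot dW^{\hat u}+\frac12\log^2n+C$, and the integral has quadratic variation at most $\log^2n$. By the exponential martingale inequality, $\E^{\hat u}[\log\hat\Lambda;\,\log\hat\Lambda>2\log^2n]$ is negligible. Comparing derivatives shows that
\[
x\log x-x+1\le(1+\log^+x)\,\ell(x).
\]
Consequently, up to a negligible term,
\[
\mathrm{KL}(\PP^{\hat u}\|\Q)\le\tfrac12(1+2\log^2n)\|\hat u-u^*\|^2.
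\]
By~\eqref{eq:gap}, $|J(\hat u)-J_\eta|\le\mathrm{KL}(\PP^{\hat u}\|\Q)+\eta|p(\hat u)-p_\eta|\lesssim\mathcal E$.
\end{proof}

\begin{remark}
One always has $\Upsilon\le2\sum_k|G_k|$ and $\Upsilon^2\le4\sum_kG_k^2$. Any weights as in Theorem~\ref{thm:transfer} with $\max_k\E|G_k|\le h^2$ therefore give errors $\lesssim h+1/(Kh)$. This needs neither softening nor Assumption~\ref{as:prop}. With them, strong order one is already enough, as shown next.
\end{remark}

\subsection{Variation of the weights under restarts}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:prop}, the weights defined by~\eqref{eq:soft} satisfy
\[
\E[\Upsilon+\Upsilon^2]+\E|\Phi_T^{(0)}-\Phi_T|\lesssim h^{\min(\alpha,1)}.
\]
\end{lemma}

\begin{proof}
There is a random $\Theta\ge1$, with all moments $\lesssim1$, such that both bounds of Assumption~\ref{as:prop} hold pathwise for all $j,k$ with $\Theta$ in place of $C_p$, and $|X_t-X_{\lfloor t\rfloor}|\le\Theta h^\alpha$ for all $t$.

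Fix $t$, and put $M_t=\max_iM^i_t$. Let $\Omega_t=\{|M_t|\le C_2\Theta h^\alpha\}$, with $C_2$ large. Lemma~\ref{lem:layer} gives $\PP(\Omega_t)\lesssim h^{\min(\alpha,1)}$, uniformly in $t$. Off $\Omega_t$, we have $\Phi_t^{(k)}=\Phi_t$ for all $k$. Indeed, if $M_t<0$, every monitored value of $g$ is below $-h^\alpha$. If $M_t>0$, then either $\tau_D\le t_k$, or the monitoring time preceding a maximizer lies in $(t_k,t]$ and gives a value above $h^\alpha$.

To bound the variation on $\Omega_t$, let $x_k=\chi_t^{(k)}\in[0,1]$. The monitored window shrinks as $k$ grows. This gives the one-sided estimate
\[
x_k-x_j\le C\Theta\sqrt{t_k-t_j},\qquad j<k.
\]
Along any subsequence, the squared upward increments thus sum to at most $C\Theta^2$. Order the sizes of the downward increments as $\delta_1\ge\delta_2\ge\cdots$. The intervals carrying the $l$ largest leave at most $l+1$ gaps in $[0,T]$. By Cauchy--Schwarz, the total rise over these gaps is at most $C\Theta\sqrt{(l+1)T}$. Hence
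\[
l\delta_l\le1+C\Theta\sqrt{(l+1)T},
\]
and $\sum_l\delta_l^2\le C\Theta^2\log n$. The sequence $k\mapsto\Phi_{t\wedge t_k}$ jumps at most once. So the sequence $k\mapsto\Phi_t^{(k)}$, which ends at $\Phi_t$, has 2-variation at most $C\Theta\sqrt{\log n}\,\one_{\Omega_t}$.

The sequence $k\mapsto X^{(k)}_{\lfloor t\rfloor}$, with last term $X_t$, has 2-variation at most $C\Theta h^\alpha$. It is $\frac12$-H\"older in $t_k$ while $t_k<\lfloor t\rfloor$, and afterwards has at most two jumps of size $\Theta h^\alpha$.

The 2-variation is a seminorm, and the integrands in~\eqref{eq:cost} are bounded Lipschitz functions of these sequences. Therefore
\[
\Upsilon\le C\Theta\sqrt{\log n}\Big(\one_{\Omega_T}+\int_0^T\one_{\Omega_t}dt\Big)+C\Theta h^\alpha.
\]
The event $\{\Theta>h^{-\xi}\}$ is negligible for every $\xi>0$, and the claim follows.
\end{proof}

\subsection{Closed-loop guarantee}

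\begin{theorem}[Realized risk and cost]\label{thm:main}
Under the standing conditions and Assumptions~\ref{as:feas}--\ref{as:prop}, Algorithm~\ref{alg} satisfies
\begin{align}
&|p(\hat u)-p^*|+|J(\hat u)-J^*|\nonumber\\
&\qquad\le C_\xi h^{-\xi}\Big(h^{\min(\alpha,1)}+\frac1{Kh}\Big)\label{eq:main}
\end{align}
for every $\xi>0$, all $K\ge1$ and all small $h$. The bound is uniform for $\Delta$ in compact subsets of $(0,1)$ on which $\eta^*<\bar\eta$.
\end{theorem}

\begin{proof}
Condition on the pilot rollouts. Theorem~\ref{thm:transfer}, Corollary~\ref{cor:mod} and Lemma~\ref{lem:var} give~\eqref{eq:main} for the conditional risk and cost, with $(p_{\hat\eta},J_{\hat\eta})$ in place of $(p^*,J^*)$. By~\eqref{eq:closed}, this pair is Lipschitz in $\hat\eta\in[0,\bar\eta]$.

The truncated formula~\eqref{eq:eta} is bounded, and it is Lipschitz near $(A_0,A_1)$ because $A_0>0$. Lemma~\ref{lem:var} with $\eta=0$ controls the bias of $\hat A_0$ and $\hat A_1$. Thus $\E|\hat\eta-\eta^*|\lesssim h^{\min(\alpha,1)}+K^{-1/2}$. Finally, $K^{-1/2}\le h+1/(Kh)$.
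\end{proof}

Here $p(\hat u)$ counts every exit of the continuous-time plant, including those between measurements. It averages over both the plant noise and the seed.

\begin{corollary}[Exact feasibility]
Under the assumptions of Theorem~\ref{thm:main}, let $0<\gamma<\min(\alpha,1)$ and $K\ge h^{-1-\min(\alpha,1)}$. Run Algorithm~\ref{alg} with threshold $\Delta-h^\gamma$. For all small $h$,
\[
p(\hat u)\le\Delta,\qquad J^*\le J(\hat u)\le J^*+Ch^\gamma.
\]
\end{corollary}

\begin{proof}
For small $\xi$, the right side of~\eqref{eq:main} is $o(h^\gamma)$. By~\eqref{eq:closed}--\eqref{eq:eta}, $J^*$ is locally Lipschitz in $\Delta$.
\end{proof}

\section{LOWER BOUNDS}
\label{sec:lower}

\subsection{Limits of holding and sampling}
Take $\eta=\eta^*$ and write $\mathcal G=\mathcal G_{\eta^*}$. A lower bound on $\mathcal G$ also bounds the left side of~\eqref{eq:main} from below, up to the factor $\max(1,\eta^*)$.

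Suppose that $q$ is smooth. The function $\psi$ in the proof of Corollary~\ref{cor:mod} is a bounded distributional solution of $(\partial_t+\mathcal A-q)\psi=0$ in $(0,T)\times D$. It is smooth there by H\"ormander's theorem~\cite{hormander}. Before $\tau$, the $i$th component of $u^*_t$ is $L_i\log\psi(t,X_t)$. The expected quadratic variation of $u^*$ before $\tau$ is therefore
\[
\mathcal I=\E^\Q\int_0^\tau\sum_{i,j=1}^m|L_jL_i\log\psi(t,X_t)|^2dt\in[0,\infty].
\]

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:feas} hold.

(a) If $q$ is smooth, every family $u^h$ of sample-and-hold controllers satisfies
\[
\liminf_{h\to0}\mathcal G(u^h)/h\ge\mathcal I/12.
\]

(b) Under Assumption~\ref{as:prop}, there is $c>0$ such that Algorithm~\ref{alg} satisfies $\mathcal G(\hat u)\ge c/(Kh)$ for all small $h$ and all $K\ge1/h$.
\end{theorem}

\begin{proof}
If either statement failed, it would fail along a sequence on which $\mathcal G\to0$. By~\eqref{eq:gap} and Pinsker's inequality, the laws up to time $\tau$ then approach $\Q$ in total variation. Hence, for any $\epsilon_h>0$ and any constant $A$,
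\begin{equation}\label{eq:fatou}
\frac{2\mathcal G(u^h)}{\epsilon_h}\ge\E^\Q\Big[A\wedge\frac1{\epsilon_h}\int_0^\tau|u^h-u^*|^2dt\Big]-o(1).
\end{equation}

(a) The integral is at least $\sum_{t_{k+1}<\tau}\min_y\int_{I_k}|u^*_t-y|^2dt$. For a scalar Wiener process, $\E\min_y\int_0^h|W_t-y|^2dt=h^2/6$. Localize $(t,X_t)$ to a compact subset of $(0,T)\times D$, where $u^*$ is an It\^o process with bounded continuous coefficients. Freezing its diffusion coefficient on each $I_k$ and dropping its drift changes the localized sum by $o(h)$ in $L^1$. By the law of large numbers for martingale differences, that sum divided by $h$ converges in probability to one sixth of the localized quadratic variation. Use~\eqref{eq:fatou} with $\epsilon_h=h$, remove the localization, and let $A\to\infty$.

(b) We have $\|u-u^*_{\hat\eta}\|\le C$ when $Kh\ge1$, by~\eqref{eq:sampling} and Steps 1 and 3 above. By~\eqref{eq:cap}, the cutoff is inactive with $\Q$-probability tending to one.

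Under $\Q$, given $W$ and the pilot, the $u_k$ are independent. Let $t_{k+1}<\tau$, and let $y$ be the average of $u^*$ over $I_k$. Then
\[
\int_{I_k}|u_k-u^*|^2dt\ge h|u_k-y|^2\ge\frac c{K^2}\Big|\sum_{i=1}^KN_i\Big|^2,
\]
where $N_i=R^{k,i}(\Delta W^{k,i}-hy)/\sqrt h$. These vectors are conditionally i.i.d. Their second moment is at least $c$, and their fourth moment is at most $C$ times its square, uniformly in $y$. Their sum has second moment at least $cK$ and satisfies the same type of fourth-moment bound. By the Paley--Zygmund inequality, the integral exceeds $c/K$ with conditional probability at least $c$.

The law of large numbers now gives $\int_0^\tau|\hat u-u^*|^2\ge c\tau/(Kh)$ with probability tending to one. Since $\tau>0$, \eqref{eq:fatou} with $\epsilon_h=1/(Kh)$ proves the claim.
\end{proof}

Part (a) allows unlimited computation, randomization, and exact knowledge of the past.

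\begin{remark}
The factor $h^{-\xi}$ in~\eqref{eq:main} cannot be dropped. Take $X=W$, $D=(-\infty,1)$, zero costs and $\eta^*>0$. Then $\log\psi$ is a bounded nonconstant smooth function of $y=(1-x)/\sqrt{T-t}$. Its second derivative is bounded away from zero on some compact interval of positive $y$. By the reflection principle, for $t\ge T/2$ the process is alive with $y$ in that interval with probability at least $c(T-t)$. Thus $\mathcal I\ge c\int_{T/2}^T(T-t)^{-1}dt=\infty$.
\end{remark}

\subsection{Euler--Maruyama rollouts}

\begin{proposition}\label{prop:em}
Take $X=W$, $D=(-\infty,1)$, $g(x)=x-1$ and zero costs. Use EM on $\mathcal T=\{t_k\}$ with $\alpha=\frac12$ and $K\ge h^{-2}$. There is $c>0$ such that, for the threshold $\Delta=p_0-c\sqrt h$ and all small $h$,
\[
p(\hat u)\ge\Delta+\tfrac12c\sqrt h.
\]
\end{proposition}

\begin{proof}
We have
\[
\E\hat A_1=\tfrac12\int_{-1}^1\PP\big(\max_kW_{t_k}\ge1+y\sqrt h\big)\,dy.
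\]
With the continuous maximum in its place, this average would be $p_0+O(h)$, by symmetry in $y$.

Fix $y$. With probability bounded below, $W$ first reaches $1+y\sqrt h$ before $T/2$ and in the first half of a period, and is at least $\sqrt h$ below that level at the next grid time. It then stays below the level until $T$ with probability at least $c'\sqrt h$. The grid misses such a crossing. Hence $\E\hat A_1\le p_0-2c\sqrt h$ for some $c>0$.

Here $\hat A_0+\hat A_1=1$, so $\hat\eta=0$ whenever $\hat A_1\le\Delta$. By Chebyshev's inequality, this fails with probability $O(h)$. When $\hat\eta=0$, all weights equal one and $\Upsilon=0$. Theorem~\ref{thm:transfer} and Corollary~\ref{cor:mod} give $|p(\hat u)-p_0|\lesssim h$, which proves the claim.
\end{proof}

The order $\frac12$ in~\eqref{eq:main} is thus sharp for EM as a bound uniform in $\Delta$. This does not exclude improvement by a boundary correction such as that of~\cite{gm}.

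\section{BENCHMARK MODELS}
\label{sec:models}

\subsection{Noncommutative unicycle}
Model~A of~\cite{mt} has state $(p_x,p_y,\theta)$, drift $f=0$, and
\[
b_1=\sigma_v(\cos\theta,\sin\theta,0)^\top,\qquad b_2=\sigma_\omega(0,0,1)^\top.
\]
The fields $b_1,b_2,[b_1,b_2]$ are orthogonal and have constant nonzero lengths, so conditions 1 and 2 hold. Let the walls and obstacles be disks or rectangles with rounded corners in the position plane. Their smoothly truncated signed distances satisfy condition 3. Theorem~\ref{thm:main} therefore applies to this model with costs as in condition 4.

If $q$ is smooth and the uncontrolled system violates the constraint, then $\mathcal I>0$. Suppose instead that $\mathcal I=0$, and put $w=\log\psi$. The system is driftless and bracket generating. By the support theorem, $L_jL_iw=0$ for $0<t<T$ on the component of $D$ containing $x_0$. Then $w$ is bounded and affine in $\theta$, so $L_2w=0$. It follows that $[L_2,L_1]w=0$, and then $\sigma_\omega^2L_1w=-[L_2,[L_2,L_1]]w=0$. Thus $u^*=0$, a contradiction.

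\subsection{Comparison of propagators}

\begin{table}[h]
\centering
\caption{Closed-loop bounds from Theorem~\ref{thm:main}.}
\label{tab}
\footnotesize
\begin{tabular}{@{}lccc@{}}
\toprule
&EM&Milstein&Order $1.5$\\
\midrule
Monitoring mesh&$h$&$h^2$&$h^3$\\
Rollouts per update&$h^{-3/2}$&$h^{-2}$&$h^{-2}$\\
Risk and cost error&$O(h^{1/2-\xi})$&$O(h^{1-\xi})$&$O(h^{1-\xi})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the resulting orders. For the unicycle with smooth running cost and a violated constraint, order one is attained up to $h^{-\xi}$ and cannot be exceeded. By Theorem~\ref{thm:lower}(b), the exponent $2$ in the number of rollouts cannot be lowered for this controller at that order.

\section{CONCLUSION}
This paper bounded the realized risk and cost of sampled chance-constrained path integral control for uniformly H\"ormander systems with regular $C^{1,1}$ constraints. With enough rollouts, a restart-stable propagator passes its strong order to the closed loop up to order one, with an arbitrarily small loss in the exponent. When $\mathcal I>0$, holding the control prevents any further gain in risk and cost together. The constants depend on the dimension and, exponentially, on the range of the costs, and the work per rollout was not optimized. It remains open whether the adaptive meshes of~\cite{hr} obey the bound of Lemma~\ref{lem:var}, whether the softening and the cutoff can be removed at the same rates, and what the order is for obstacles with sharp corners.

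\end{document}
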